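\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Tails of von Neumann entanglement entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the von Neumann entropy $S$ of a random pure state of an $m\times n$ bipartite system, $m\le n$, under the Hilbert-Schmidt ensemble. Its cumulants can be computed exactly, whereas its tails have been studied through upper bounds and on the logarithmic scale. Our main result is a formula for $\PP(S\le s)$ whose relative error tends to zero as $m\to\infty$. If $n\le m^{11/10}$, it holds uniformly for all $s$ between zero and the mean. For arbitrary $n\ge m$, it holds for all $s>0$ at least $m^{-1/10}$ below the mean. The formula is built from the first $\lceil\ln m\rceil$ cumulants in dimensions $(m,n)$ and $(m-1,n-1)$. When $m^2/n\to\infty$, we also find the sharp threshold at which Cram\'er's cumulant approximation of the lower tail fails. Finally, we show that the cumulant series has radius of convergence asymptotic to $mn/\ln m$ as $m\to\infty$. The key ingredient is an exact two-dimensional Toda equation, which yields a zero-free region for the generating function of the entropy.
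\end{abstract}

\section{Introduction and the main results}\label{sec:intro}

Random pure states are the usual benchmark for the entanglement of a bipartite quantum system. Their entanglement is nearly maximal on average, and many applications depend on how unlikely it is to fall well short of that average.

The von Neumann entropy of such states has largely been studied through its exact cumulants: the mean \cite{Page,FK,SR}, the variance \cite{VPO,Wei17} and the skewness \cite{BD,Wei20}. Huang, Wei and Collaku \cite{HWC} computed the kurtosis in order to describe the tails, and expected further cumulants to improve the description. Cumulants of any given order can now be generated \cite{HW}; see also \cite{Gers}. However, finitely many cumulants do not in general determine a small probability. In this work we prove a formula that converts the cumulants of the entropy into its tail probabilities, and we determine how far the usual cumulant approximation reaches.

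The model is as follows. Let $m\le n$ be the subsystem dimensions, and put $d=mn$. The coefficients of the state form a complex $m\times n$ matrix $\mathbf X$, uniformly distributed on the sphere $\operatorname{tr}\mathbf{XX}^\dagger=1$. The eigenvalues $\lambda_1\ge\dots\ge\lambda_m$ of the reduced density matrix $\mathbf{XX}^\dagger$ have the Hilbert-Schmidt density
\begin{equation}\label{eq:HS}
\frac{\Gamma(mn)}{\prod_{i=1}^m\Gamma(n-i+1)\Gamma(i)}\,
\delta\Big(1-\sum_i\lambda_i\Big)\prod_{i<j}(\lambda_i-\lambda_j)^2\prod_i\lambda_i^{n-m}.
\end{equation}
Let $\kappa_k$ be the cumulants of the von Neumann entropy $S=-\sum_i\lambda_i\ln\lambda_i$. We write $\sigma=\sqrt{\kappa_2}$ and $X=(S-\kappa_1)/\sigma$. The known formulas
\begin{align*}
\kappa_1&=\psi_0(mn+1)-\psi_0(n)-\frac{m+1}{2n},\\
\kappa_2&=-\psi_1(mn+1)+\frac{m+n}{mn+1}\psi_1(n)-\frac{(m+1)(m+2n+1)}{4n^2(mn+1)},
\end{align*}
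where $\psi_k$ are the polygamma functions, give uniformly in $n\ge m$
\begin{equation}\label{eq:k12}
\kappa_1=\ln m-\frac{m}{2n}+O(m^{-2}),\qquad
n^2\sigma^2=\frac12-\frac{m}{4n}+O(m^{-2}).
\end{equation}
In particular, $m/3\le d\sigma\le m$ for large $m$.

We truncate the cumulant series of $-X$ at order $J=\lceil\ln m\rceil$ and take its Legendre transform over real $z$,
\begin{equation}\label{eq:KI}
\K(z)=\sum_{k=2}^{J}\frac{\kappa_k}{k!}\Big(-\frac z\sigma\Big)^k,\qquad
\I(x)=\max_{|z|\le2|x|}\big(xz-\K(z)\big).
\end{equation}
With $\Phi$ the standard normal distribution function, define Cram\'er's approximation $Q$ and a threshold $x_*$ by
\begin{equation}\label{eq:Q}
Q(x)=\Phi(-|x|)\,\e^{x^2/2-\I(x)},\qquad x_*=\frac{mn\,\sigma}{\ln(2+m^2/n)}.
\end{equation}
For a real level $s$, let $x=(\kappa_1-s)/\sigma$ and
\[
\Pi_{m,n}(s)=
\begin{cases}
\Phi(-x),&x<0,\\
Q(x),&0\le x\le m/\sqrt{\ln m},\\
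0,&x>m/\sqrt{\ln m}.
\end{cases}
\]
Finally, let $h(\lambda)=-\lambda\ln\lambda-(1-\lambda)\ln(1-\lambda)$, let $d'=(m-1)(n-1)$, and put
\begin{equation}\label{eq:omega}
\omega(\lambda)=\frac{\Gamma(mn)}{\Gamma(m)\Gamma(n)\Gamma(d')}\,
\lambda^{m+n-2}(1-\lambda)^{d'-1}\e^{-2(1-\lambda)/\lambda}.
\end{equation}
The following proposition is our main result.

\begin{proposition}\label{p:main}
As $m\to\infty$,
\begin{equation}\label{eq:main}
\PP(S\le s)=(1+o(1))\left(\Pi_{m,n}(s)\,\one_{\{x\le 5x_*/4\}}
+\int_{m^{-1/3}}^1\omega(\lambda)\,
\Pi_{m-1,n-1}\Big(\frac{s-h(\lambda)}{1-\lambda}\Big)\dd\lambda\right),
\end{equation}
where $x=(\kappa_1-s)/\sigma$. The error is uniform over all $n\ge m$ and $0<s\le\kappa_1$ that satisfy at least one of the conditions
\begin{equation}\label{eq:hyp}
n\le m^{11/10},\qquad s\le\kappa_1-m^{-1/10}.
\end{equation}
\end{proposition}

In the regime $m/n\to\alpha\in(0,1]$ considered in \cite{Wei20,HWC}, formula \eqref{eq:main} covers the whole lower tail, from typical states to nearly separable ones. Its first term accounts for spectra without a large eigenvalue. In the second term one eigenvalue $\lambda$ has detached, and the others form a smaller Hilbert-Schmidt ensemble. The next proposition says when the first term alone is correct.

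\begin{proposition}\label{p:cramer}
(i) For each $\eps\in(0,1)$ there are $c,C,m_0>0$ such that, for $m_0\le m\le n$,
\begin{align*}
\Big|\frac{\PP(X\le-x)}{Q(x)}-1\Big|&\le C\,\frac{1+x}{m}
&&\text{if }0\le x\le\min\big(cm,(1-\eps)x_*\big),\\
\Big|\frac{\PP(X\ge x)}{Q(-x)}-1\Big|&\le C\,\frac{1+x}{m}
&&\text{if }0\le x\le cm.
\end{align*}
(ii) If $m\le n$ and $m^2/n\to\infty$, the threshold $x_*$ is sharp: for fixed $y>1$,
\[
\ln\PP(X\le-yx_*)\sim-\big(y-\tfrac12\big)x_*^2,
\qquad\text{whereas}\qquad
\ln Q(yx_*)\sim-\tfrac12y^2x_*^2 .
\]
\end{proposition}

The untruncated cumulant series also has a sharp limit of validity.

\begin{proposition}\label{p:radius}
As $m\to\infty$, uniformly in $n\ge m$, the series $\sum_k\kappa_kz^k/k!$ has radius of convergence $(1+o(1))\,mn/\ln m$. Equivalently, this is the smallest modulus of a complex zero of $\E[\e^{zS}]$.
\end{proposition}

These results make precise the sense in which the kurtosis controls the tails. By the bound \eqref{eq:cum} below, omitting the cumulants above a fixed order $k$ changes $\I(x)$ by $O(|x|^{k+1}/m^{k-1})$. Hence the first $k$ cumulants give both tails with relative error $o(1)$ for $x=o(m^{(k-1)/(k+1)})$. In terms of the skewness $\gamma_1=\kappa_3/\sigma^3$ and the kurtosis $\gamma_2=\kappa_4/\sigma^4$,
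\[
\PP(X\le-x)\sim\Phi(-x)\exp\Big(-\frac{\gamma_1}{6}x^3+\frac{\gamma_2-3\gamma_1^2}{24}x^4\Big),
\qquad 0\le x=o(m^{3/5}).
\]
The case of bounded $x$ is the Gaussian limit conjectured in \cite{Wei20}. Table~\ref{t:1} summarizes the ranges.

\begin{table}[ht]
\centering
\caption{What suffices to compute $\PP(X\le-x)$ with relative error $o(1)$ when $m\to\infty$ and $m/n\to\alpha\in(0,1]$. Here $x_*\sim\sqrt{2-\alpha}\,m/(2\ln m)$.}\label{t:1}
\medskip
\begin{tabular}{ll}
\hline\hline
Range of $x\ge0$ & Input\\
\hline
$x=o(m^{1/3})$ & mean and variance\\
$x=o(m^{1/2})$ & also the skewness\\
$x=o(m^{3/5})$ & also the kurtosis\\
$x\le(1-\eps)x_*$ & $Q(x)$, with $\lceil\ln m\rceil$ cumulants\\
$x<\kappa_1/\sigma$ (the whole tail) & both terms of \eqref{eq:main}\\
\hline\hline
\end{tabular}
\end{table}

The closest earlier results are the following. Hayden, Leung and Winter \cite{HLW} bounded the lower tail from above by concentration of measure. Wakakuwa \cite{Wak} found the exponential rate for fixed $m$ and $n\to\infty$. For $m=n$, Nadal, Majumdar and Vergassola \cite{NMV} and Facchi \emph{et al} \cite{FFPPY} obtained the leading order of the logarithm of the probability by non-rigorous Coulomb gas methods. The detachment of one eigenvalue and the scale $m^2/\ln m$ of its cost were found in those works. To our knowledge, these tail probabilities have not previously been obtained with vanishing relative error. The form of \eqref{eq:main} parallels the classical ``Cram\'er term plus one large summand'' asymptotics for independent variables \cite{Nagaev}. Toda equations were recently used in \cite{HWWF} to rederive average entropies, and that work asks whether they can handle higher cumulants. The equation used there for the Hilbert-Schmidt ensemble is one-dimensional and keeps $n-m$ fixed. Ours is two-dimensional and keeps $n$ fixed, which allows an induction on $m$.

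The paper is organized as follows. Section~\ref{sec:toda} derives the Toda relation. Section~\ref{sec:gf} uses it to compute the generating function and proves proposition~\ref{p:radius}. Sections~\ref{sec:bulk} and~\ref{sec:out} evaluate the tails and prove propositions~\ref{p:cramer} and~\ref{p:main}. Auxiliary estimates are proved in the appendices.

\section{Derivation of the tail probabilities}

Throughout, $m$ is large and all estimates are uniform in $n\ge m$. The letters $c$ and $C$ denote positive constants that depend at most on $\eps$ and may change from line to line.

\subsection{Toda relation}\label{sec:toda}

Put $D=\ln m-S$. We study the restricted generating function
\[
M_b(t)=\E\big[\e^{t\,dD};\ m\lambda_1\le b\big],\qquad t\in\mathbb C.
\]
For $b=m$ there is no restriction.

Let $\theta_1,\dots,\theta_m$ be the eigenvalues of $\mathbf{GG}^\dagger/n$, where $\mathbf G$ is an $m\times n$ matrix of independent standard complex Gaussians. The trace $r=n\sum_i\theta_i$ has the density $\varrho(r)=r^{d-1}\e^{-r}/\Gamma(d)$. It is independent of the ratios $\lambda_i=n\theta_i/r$, which have the law \eqref{eq:HS} \cite{Page}. Define
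\[
V(\theta)=a\theta-t(\theta\ln\theta-\theta),\qquad
I_\nu(a,b)=\int_0^b\theta^{\nu-1}\e^{-nV(\theta)}\dd\theta .
\]
By Andr\'eief's identity \cite{Forrester},
\begin{equation}\label{eq:tau}
\tau:=\frac1{m!}\int_{[0,b]^m}\prod_{i<j}(\theta_i-\theta_j)^2\prod_i\theta_i^{n-m}\e^{-nV(\theta_i)}\dd\theta_i
=\det\big(I_{n-m+1+k+l}\big)_{k,l=0}^{m-1}.
\end{equation}
Let $Z$ be the value of $\tau$ at $a=1$, $t=0$, $b=\infty$. Since $n\sum_i\theta_i\ln\theta_i=r(D+\ln(r/d))$, we have
\begin{equation}\label{eq:laplace}
\frac\tau Z=\int_0^\infty\e^{-(a-1)r}\,\varrho(r)\,\e^{tr(\ln(r/d)-1)}\,
\E\big[\e^{trD};\ r\lambda_1\le bn\big]\dd r .
\end{equation}

For any holomorphic function $u_1(a,\zeta)$, put $u_0=1$ and
\[
u_j=(-n)^{-j(j-1)/2}\,\e^{jna\zeta}\,
\det\Big(\partial_a^k\partial_\zeta^l\big(\e^{-na\zeta}u_1\big)\Big)_{k,l=0}^{j-1}.
\]

\begin{lemma}\label{l:toda}
Wherever $u_j\ne0$,
\begin{equation}\label{eq:toda}
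\frac{u_{j+1}u_{j-1}}{u_j^2}=j-\frac1n\,\partial_a\partial_\zeta\ln u_j .
\end{equation}
If $u_1=I_{n(1+t\zeta)}(a,b-\zeta)$, then at $\zeta=0$
\begin{equation}\label{eq:dual}
u_m=\tau\prod_{l=1}^{m-1}(n-1)(n-2)\cdots(n-l).
\end{equation}
\end{lemma}

\begin{proof}
Let $W_j$ be the determinant in the definition of $u_j$. The Desnanot-Jacobi identity gives the classical Toda molecule equation $W_{j+1}W_{j-1}=W_j^2\,\partial_a\partial_\zeta\ln W_j$ \cite{Hirota}, which is \eqref{eq:toda}.

Next, $V'(\theta)=a-t\ln\theta$. Integrating the derivative of $\theta^\nu\e^{-nV}$ over $[0,b]$ therefore gives, for $\Re\nu>0$,
\[
\nu I_\nu=\big(na-nt\,\partial_\nu+\partial_b\big)I_{\nu+1}.
\]
If we take $\nu=n(1+t\zeta)$ and the upper limit $b-\zeta$, the operator on the right becomes $na-\partial_\zeta=\e^{na\zeta}(-\partial_\zeta)\e^{-na\zeta}$. Iterating, for $l\le m-1$ and small $\zeta$,
\[
I_{\nu-l}=\e^{na\zeta}\sum_{i=0}^l c_{li}(\zeta)\,(-\partial_\zeta)^i\big(\e^{-na\zeta}I_\nu\big),
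\qquad c_{ll}=\frac1{(\nu-1)\cdots(\nu-l)},
\]
with coefficients $c_{li}$ independent of $a$. Reversing the columns in \eqref{eq:tau} and using $\partial_aI_\nu=-nI_{\nu+1}$ gives $\tau=n^{-m(m-1)/2}\det(\partial_a^kI_{n-l})$. Triangular column operations at $\zeta=0$ now give \eqref{eq:dual}.
\end{proof}

The lemma can be checked against \cite{HWC}. Take $b=\infty$ and $t<0$, and eliminate $\partial_a$ by rescaling the eigenvalues. Let $K_m(t,n)$ be the cumulant generating function of the induced entropy $T=\operatorname{tr}(\mathbf{GG}^\dagger\ln\mathbf{GG}^\dagger)$. Then \eqref{eq:toda} becomes
\[
\exp(K_{m+1}-2K_m+K_{m-1})=\frac{1+m^{-1}t^2\,\partial_n\partial_tK_m}{1-t}.
\]
At order $t^4$, this says that the second difference in $m$ of $\kappa_4^T$ equals
\[
6+\frac{12}{m}\,\partial_n\kappa_3^T-12\big(\psi_0(n)+n\psi_1(n)\big)^2,
\]
which agrees term by term with the formulas in \cite{HWC}. We do not use this form below.

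\subsection{Calculation of the generating function}\label{sec:gf}

The following discrete Cauchy-Kovalevskaya estimate is proved in appendix~\ref{app:A}.

\begin{lemma}\label{l:CK}
Let $w_1(z_1,z_2)$ be holomorphic on the unit bidisc, with $|w_1|\le\eta\le1/32$, and let $m|\hbar|\le2^{-10}$. Then the recursion
\begin{equation}\label{eq:rec}
w_j=w_1+\hbar\sum_{i=1}^{j-1}\Big(1-\frac ij\Big)\partial_1\partial_2\ln(1+w_i)
\end{equation}
defines holomorphic functions $w_2,\dots,w_m$ on $|z_1|+|z_2|<1/8$, and $|w_j|\le2\eta$ there.
\end{lemma}

The central step is the next lemma. It shows that $M_b$ has no zeros in a region that reaches further to the right as $b$ decreases, and that $M_b$ hardly depends on $b$ in that region.

\begin{lemma}\label{l:key}
For each $\eps\in(0,1)$ there are constants $t_0>0$ and $L\ge30$ with the following property. For $n\ge m$ and $m$ large, there is a function $\Lambda$, holomorphic on $|t|\le t_0$, real for real $t$ and bounded by $Cm^2$, such that
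\[
M_b(t)=\exp\big(\Lambda(t)+O(\e^{-cn})\big)
\]
whenever
\begin{equation}\label{eq:adm}
b\ge L,\qquad|t|\le t_0,\qquad(\Re t)\ln b\le1-\eps .
\end{equation}
\end{lemma}

\begin{proof}
We use the saddle point method twice, in the following standard uniform form. Let $q_0$ be holomorphic near a segment, on which $\Re q_0$ has a unique, nondegenerate maximum at an interior zero of $q_0'$. Let $q$ be close enough to $q_0$ on a fixed neighbourhood of the segment, and let $N$ be large. Then $q$ has a unique nearby critical point $z_c$, and the segment can be deformed, with fixed ends, to pass through it. Along the new path,
\[
\int\e^{Nq}\dd z=N^{-1/2}\e^{Nq(z_c)+O(1)},
\]
and the integral of the absolute value is of the same order. A fixed nonvanishing holomorphic factor may be included in the integrand.

The constants below are chosen in the order $\delta$, $L$, $t_0$.

\emph{Step 1: one eigenvalue.} Write $I_\nu=\int_0^b\e^{nq}\dd\theta/\theta$, where $q=p\ln\theta-V(\theta)$ and $p=\nu/n$. Let $I_\nu^\circ$ be the same integral over $[1/2,2]$. Suppose that $|a-1|$, $|p-1|$ and $|t|$ are at most $2\delta$, where $\delta\le\eps/16$ is small. Then $q$ is a perturbation of $\ln\theta-\theta$, so
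\begin{equation}\label{eq:one}
\ln I_\nu^\circ=n\,\phi(p,a,t)-\tfrac12\ln n+O(1),
\end{equation}
where the critical value $\phi=-1+O(\delta)$ is holomorphic in its arguments.

We now bound the rest of the integral under \eqref{eq:adm}. On $(0,1/2]$ we have $\Re q\le(1-2\delta)\ln\theta-\theta+O(\delta)$. On $[2,b]$ we have $\Re q\le2\ln\theta-3\eps\theta/4$, which is at most $-2-\eps\theta/2$ beyond a point that depends only on $\eps$. Between $2$ and that point, $\Re q\le\ln2-2+O(\delta)$. Note that $\ln\theta-\theta<-1.19$ at both $\theta=1/2$ and $\theta=2$.

Fix a sufficiently small $\delta$ and put $R=2^{10}/\delta$. Along the segment from $b$ to $b-\zeta$, with $|\zeta|\le2R$, the function $q$ changes by $O(R\ln b)$. This is less than $\eps b/2$ if $L$ is large. Together, these bounds give
\begin{equation}\label{eq:trunc}
I_\nu(a,b-\zeta)=I_\nu^\circ\big(1+O(\e^{-n/10})\big),\qquad|\zeta|\le2R .
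\end{equation}

\emph{Step 2: induction on the number of eigenvalues.} Let $t_0\le\delta/R$ and $\nu=n(1+t\zeta)$. For a complex parameter $\xi$ with $|\xi|\le\e^{n/20}$, take
\[
u_1=I_\nu^\circ+\xi\big(I_\nu(a,b-\zeta)-I_\nu^\circ\big).
\]
By \eqref{eq:trunc}, $\ln u_1$ also satisfies \eqref{eq:one}, with $p=1+t\zeta$. Cauchy's estimates show that $w_1=-n^{-1}\partial_a\partial_\zeta\ln u_1$ is bounded by $\eta=C(t_0+1/n)$ on $|a-1|\le\delta$, $|\zeta|\le R$. Here and in the rest of this proof, $C$ does not depend on $t_0$.

Apply lemma~\ref{l:CK} with $a=1+\delta z_1$, $\zeta=Rz_2$ and $\hbar=-1/(n\delta R)$. This is allowed when $t_0$ is small, because $m\le n$. By \eqref{eq:toda} and induction on $j\le m$, on the domain of that lemma,
\begin{equation}\label{eq:prod}
u_j=u_1^{\,j}\prod_{i=1}^{j-1}\big(i(1+w_i)\big)^{j-i}\ne0,
\qquad -\frac1{nj}\,\partial_a\partial_\zeta\ln u_j=w_j .
\end{equation}
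Indeed, the second identity follows from the first by \eqref{eq:rec}. It makes the right side of \eqref{eq:toda} equal to $j(1+w_j)$, which gives the first identity for $j+1$.

Set $\zeta=0$. By \eqref{eq:prod}, $\ln u_m$ is holomorphic in $\xi$ and varies by $O(m^2)$ on the disc $|\xi|\le\e^{n/20}$. By the Schwarz lemma, its values at $\xi=0$ and $\xi=1$ differ by $O(\e^{-cn})$. At $\xi=1$ we can use \eqref{eq:dual}. At $\xi=0$ nothing depends on $b$, and the argument applies on the full disc $|t|\le t_0$. We divide by the case $a=1$, $t=0$, $b\to\infty$ and obtain, under \eqref{eq:adm} and for $|a-1|<\delta/8$,
\begin{equation}\label{eq:tauas}
\frac\tau Z=\exp\Big(d\big(1+\phi(1,a,t)\big)+g(a,t)+O(\e^{-cn})\Big).
\end{equation}
Here $g$ is independent of $b$ and holomorphic for $|a-1|<\delta/8$, $|t|\le t_0$. It satisfies $|g|\le CG$, where $G=t_0m^2+m$.

\emph{Step 3: fixing the trace.} Let $\beta=\delta/16$. We show in appendix~\ref{app:B} that, under \eqref{eq:adm} with $L$ large and $t_0$ small,
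\begin{equation}\label{eq:outer}
\int_{\Re a=1,\ |\Im a|\ge\beta}\frac{|\tau|}Z\,|\mathrm da|\le\e^{-\beta^2d/4}.
\end{equation}
The integrand in \eqref{eq:laplace} is continuous in $r$ and has compact support. Fourier inversion at $r=d$ therefore gives
\begin{equation}\label{eq:inv}
M_b(t)=\frac1{2\pi\ii\,\varrho(d)}\int_{1-\ii\infty}^{1+\ii\infty}\e^{d(a-1+t)}\,\frac\tau Z\dd a .
\end{equation}
On $|\Im a|\le\beta$, the integrand is $\exp(d\Psi+g+O(\e^{-cn}))$, where $\Psi=a+t+\phi(1,a,t)$.

For $p=a=1$ the critical point of $q$ is $\theta=1$, whatever the value of $t$. It follows that $\Psi=\partial_a\Psi=0$ at $a=1$. For $t=0$ we have $\Psi=a-1-\ln a$. If $t_0$ is small, the saddle point method thus applies to $\Psi+g/d$. The critical point is $1+O(G/d)$, and the critical value of $d\Psi+g$ is $O(G)$. Since $\varrho(d)\sim(2\pi d)^{-1/2}$, the equation
\[
\e^{\Lambda(t)}=\frac1{2\pi\ii\,\varrho(d)}\int_{1-\ii\beta}^{1+\ii\beta}\e^{d\Psi+g}\dd a
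\]
defines a holomorphic function with $|\Lambda|\le CG$, real for real $t$.

The error term in \eqref{eq:tauas} is holomorphic in $a$. On the deformed path it causes a relative error $O(\e^{-cn})$. By \eqref{eq:outer}, the part $|\Im a|\ge\beta$ of \eqref{eq:inv} causes a relative error of at most $C\sqrt d\,\exp(t_0d+CG-\beta^2d/4)$. This is also $O(\e^{-cn})$ when $t_0$ is small.
\end{proof}

We now express the lemma through the cumulants. With $b=m$, it shows that $\ln M_m-\Lambda=O(\e^{-cn})$ on $|t|\le(1-\eps)/\ln m$. By Cauchy's estimates, the Taylor coefficients of the two functions up to order $J$ differ by $O(\e^{-cn}(C\ln m)^J)=O(\e^{-cn/2})$. For $|t|\le\e^{-4}t_0$, the terms of $\Lambda$ of order above $J$ sum to $O(m^2\e^{-4J})=O(m^{-2})$. Put $Y=-X$ and $z=t\,d\sigma$. We obtain
\begin{equation}\label{eq:mgf}
\E\big[\e^{zY};\ m\lambda_1\le b\big]=\exp\big(\K(z)+O(m^{-2})\big)
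\end{equation}
whenever
\begin{equation}\label{eq:admz}
b\ge L,\qquad|z|\le cm,\qquad(\Re z)\ln b\le(1-\eps)\,d\sigma .
\end{equation}
Cauchy's estimates for $\Lambda$ also give
\begin{equation}\label{eq:cum}
\frac{|\kappa_k|}{k!\,\sigma^k}\le\frac{C^k}{m^{k-2}}\quad(2\le k\le J),
\qquad|\K'''(z)|\le\frac Cm\quad(|z|\le cm).
\end{equation}

\begin{proof}[Proof of proposition~\ref{p:radius}]
By lemma~\ref{l:key}, $M_m$ has no zero in $|t|\le(1-\eps)/\ln m$. Suppose that, along a sequence with $m\to\infty$, it has none in $|t|<(1+\eps)/\ln m$. Then $f(z)=d^{-1}\ln M_m(z/\ln m)$ is holomorphic on $|z|<1+\eps$. It satisfies $f(0)=0$ and $\Re f\le|z|$, because $0\le D\le\ln m$. By the Borel-Carath\'eodory inequality, these functions are locally uniformly bounded. On $|z|\le1/2$, lemma~\ref{l:key} gives $f=O(1/\ln m)$. By Vitali's theorem, $f\to0$ on the whole disc.

On the other hand, $\PP(\lambda_1\ge\lambda)\ge\PP(|\mathbf X_{11}|^2\ge\lambda)=(1-\lambda)^{d-1}$, and $\lambda_1\ge\lambda$ implies $D\ge\lambda\ln m-\ln2$. For real $z>1$ we get $f(z)\ge z\lambda+\ln(1-\lambda)-o(1)$. This has a positive limit for small fixed $\lambda$, a contradiction.
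\end{proof}

\subsection{Evaluation of tails without a large eigenvalue}\label{sec:bulk}

Markov's inequality, \eqref{eq:mgf} and \eqref{eq:cum} give
\begin{equation}\label{eq:chernoff}
\PP(Y\ge x,\ m\lambda_1\le b)\le2\exp\big(-xz+z^2/2+Cz^3/m\big)
\end{equation}
for every $z\ge0$ that satisfies \eqref{eq:admz}. Cram\'er's tilting method \cite{Petrov} turns this into an asymptotic equality.

\begin{lemma}\label{l:cramer}
For each $\eps\in(0,1)$ there are $c>0$ and $L\ge30$ such that, for $L\le b\le m^2$ and $0\le x\le cm$,
\begin{align*}
\PP(Y\ge x,\ m\lambda_1\le b)&=Q(x)\big(1+O((1+x)/m)\big)
\qquad\text{if }x\ln b\le(1-\eps)\,d\sigma,\\
\PP(Y\le-x,\ m\lambda_1\le b)&=Q(-x)\big(1+O((1+x)/m)\big).
\end{align*}
Moreover, $\PP(Y\ge x,\ m\lambda_1\le b)=\Phi(-x)+O(1/m)$ for all real $x$.
\end{lemma}

\begin{proof}
We use \eqref{eq:mgf} with $\eps/2$ in place of $\eps$. By \eqref{eq:cum}, $\K''(z)=1+O(|z|/m)$. If $c$ is small, the maximum in \eqref{eq:KI} is therefore attained at the solution $z=x(1+O(x/m))$ of $\K'(z)=x$, and $(z+1)\ln b\le(1-\eps/2)d\sigma$.

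Consider the probability measure proportional to $\e^{zY}\one_{\{m\lambda_1\le b\}}\PP$, and put $U=(Y-x)/\sqrt{\K''(z)}$. By \eqref{eq:mgf} at $z\pm1$, the mean of $|U|$ under this measure is bounded. By \eqref{eq:mgf} on the vertical line through $z$, the characteristic function of $U$ is
\[
\exp\big(-\xi^2/2+O(|\xi|^3/m+m^{-2})\big),\qquad|\xi|\le cm .
\]
Apply Esseen's smoothing inequality \cite{Petrov}, using the first fact for $|\xi|\le m^{-2}$ and the second for the other $\xi$. It shows that the distribution function of $U$ is within $O(1/m)$ of $\Phi$. The case $z=0$ gives the last assertion.

Let $v=z\sqrt{\K''(z)}=x+O(x^2/m)$. The function $u\mapsto\e^{-vu}\one_{\{u\ge0\}}$ has total variation at most $2$. Undoing the change of measure, we get
\[
\PP(Y\ge x,\ m\lambda_1\le b)=\e^{-\I(x)+O(m^{-2})}\big(\e^{v^2/2}\Phi(-v)+O(1/m)\big).
\]
The function $\e^{v^2/2}\Phi(-v)$ is comparable to $1/(1+v)$, and its logarithmic derivative is $O(1/(1+v))$. This gives the first formula. The second is proved in the same way with $z\le0$, where the last condition in \eqref{eq:admz} imposes no restriction.
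\end{proof}

Appendix~\ref{app:B} contains the elementary bound
\begin{equation}\label{eq:top}
\PP(m\lambda_1>b)\le\e^{-bn/2},\qquad b\ge30 .
\end{equation}

\begin{proof}[Proof of proposition~\ref{p:cramer}(i)]
Apply lemma~\ref{l:cramer} with $\eps/2$ and $b=L(2+m^2/n)$. For $x\le\min(cm,(1-\eps)x_*)$ and $c$ small,
\[
x\ln b\le(1-\eps)\,d\sigma+cm\ln L\le(1-\eps/2)\,d\sigma .
\]
By \eqref{eq:top}, removing the restriction on $\lambda_1$ changes the probabilities by at most $\e^{-m^2}$. This is negligible, since $Q(\pm x)\ge c\,\e^{-x^2}$.
\end{proof}

\subsection{Evaluation of tails with a large eigenvalue}\label{sec:out}

In this subsection a prime marks quantities for the dimensions $(m-1,n-1)$. By \eqref{eq:k12}, $\kappa_1'=\kappa_1+O(1/m)$ and $\sigma'=\sigma(1+O(1/m))$. Put $\lambda=\lambda_1$ and $\mu_j=\lambda_{j+1}/(1-\lambda)$. A change of variables in \eqref{eq:HS} shows that $(\lambda,\mu)$ has the law
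\begin{equation}\label{eq:split}
\omega(\lambda)\,\e^{2(1-\lambda)/\lambda}\prod_{j=1}^{m-1}\Big(1-\frac{1-\lambda}\lambda\mu_j\Big)^2\,
\one_{\{(1-\lambda)\mu_1\le\lambda\}}\dd\lambda\ \PP'(\mathrm d\mu).
\end{equation}
Also $S=h(\lambda)+(1-\lambda)S'$, where $S'$ is the entropy of $\mu$. We first bound the tail from below.

\begin{lemma}\label{l:lower}
Let $N\to\infty$ with $N\le2m$, and put $\bar x=d\sigma/\ln N$. Let $x=y\bar x$, where $y\ge y_0$ for a fixed $y_0>1$. Suppose that $m\sigma x\ge N/\ln^2N$ and $\sigma x=o(\ln N)$. Then
\[
\PP(Y\ge x)\ge\exp\Big(-(1+o(1))\big(y-\tfrac12\big)\bar x^2\Big).
\]
\end{lemma}

\begin{proof}
Fix $\eta>0$, and put $\lambda_0=(1+\eta)\sigma(x-\bar x)/\ln N$ and $s'=\kappa_1'-\sigma'\bar x$. Then $\lambda_0\to0$, $m\lambda_0\ge N^{1-o(1)}$ and $s'=\ln m+O(1)$. With $L$ from lemma~\ref{l:cramer} for $\eps=1/2$, consider the event
\[
\lambda\ge\lambda_0,\qquad(m-1)\mu_1\le L,\qquad S'\le s'.
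\]
The function $h(\lambda)+(1-\lambda)s'$ decreases for $\lambda\ge\lambda_0$. On this event we therefore have
\[
S\le s'-\lambda_0\big(\ln(m\lambda_0)-O(1)\big)
\le\kappa_1-\sigma\bar x+O(1/m)-(1+\eta-o(1))\,\sigma(x-\bar x).
\]
Since $m\sigma(x-\bar x)\to\infty$, this implies $Y\ge x$.

On the same event the indicator in \eqref{eq:split} equals $1$, and the product over $j$ is at least $4^{-m}$. Moreover,
\[
\frac{\Gamma(mn)\,\lambda^{m+n-2}}{\Gamma(m)\Gamma(n)\Gamma(d')}\ge\Big(\frac{d'\lambda}{n}\Big)^{m+n-2}\ge1 .
\]
By lemma~\ref{l:cramer} for $\PP'$, the event has probability at least
\[
4^{-m}\,\frac{(1-\lambda_0)^{d'}}{d'}\,\exp\big(-(1+o(1))\bar x^2/2\big).
\]
For very large $n$, the factor $1/d'$ is absorbed as follows: $\Gamma(mn)/\Gamma(d')\ge(d')^{m+n-1}$, so the left side of the preceding inequality is in fact at least $d'$. Finally, $d\lambda_0=(1+\eta)(y-1)\bar x^2$ and $m=o(\bar x^2)$. Letting $\eta\to0$ completes the proof.
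\end{proof}

\begin{proof}[Proof of proposition~\ref{p:cramer}(ii)]
Here $x_*\to\infty$ and $x_*=o(m)$, so the statement about $Q$ follows from \eqref{eq:cum}. Put $N=2+m^2/n$. Then $m\sigma x_*$ is comparable to $N/\ln N$, and lemma~\ref{l:lower} gives the lower bound. For the upper bound, use \eqref{eq:top} and \eqref{eq:chernoff} with $b=LN$ and $z=(1-\eps)d\sigma/\ln b\sim(1-\eps)x_*$, and let $\eps\to0$.
\end{proof}

We next show that a low entropy is produced by at most one large eigenvalue. Put $\mu_*=(\ln m)^3/m$.

\begin{lemma}\label{l:single}
For $m$ large, all $n\ge m$ and all $s>0$,
\[
\PP(S\le s,\ \mu_1>\mu_*)\le\e^{-n}\,\PP(S\le s).
\]
\end{lemma}

\begin{proof}
The idea is to transfer most of the second eigenvalue to the first, which lowers the entropy, and to return the remainder to the other eigenvalues, which raises the probability.

List the eigenvalues in random order and write them as
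\[
1-u,\qquad uv,\qquad u(1-v)\pi_1,\ \dots,\ u(1-v)\pi_{m-2},
\]
where $\pi$ is a probability vector. Let $H\le\ln m$ be its entropy, and put $d''=(m-2)(n-2)$. Given $\pi$, the density of $(u,v)\in[0,1]^2$ is proportional to
\begin{equation}\label{eq:uv}
u^{d'-1}(1-v)^{d''-1}A_1A_2,\qquad A_2=v^{n-m}\prod_j\big(v-(1-v)\pi_j\big)^2 .
\end{equation}
Here $A_1$ is $(1-u)^{n-m}$ times the product of the squared differences between the first listed eigenvalue and the others.

Let $\mathcal B$ be the set of $(u,v)$ for which $S\le s$, $v>\mu_*$, and the first two listed eigenvalues are $\lambda_1$ and $\lambda_2$ in this order. Since $A_1,A_2\le1$, the integral of \eqref{eq:uv} over $\mathcal B$ is at most
\begin{equation}\label{eq:sup}
\sup_{\mathcal B}\ u^{d'}(1-v)^{d''-1}.
\end{equation}
Fix a point $(u,v)\in\mathcal B$, so that $\lambda_1=1-u$ and $\lambda_2=uv$. With $k=1/(4\ln m)$, consider the rectangle of points $(\tilde u,\tilde v)$ given by
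\[
\tilde u=u-\lambda_2+\Delta,\qquad k\lambda_2/2\le\Delta\le k\lambda_2,\qquad0\le\tilde v\le m^{-2}.
\]

We claim that the entropy $\tilde S$ on this rectangle is at most $S$. Put $w=\lambda_1+\lambda_2$ and $p=\lambda_2/w\le1/2$. Splitting a probability does not decrease entropy, so
\begin{align*}
S&=h(w)+(1-w)H+w\,h(p),\\
\tilde S&\le h(w)+(1-w)H+w\,h(kp)+\Delta H+u\,h(m^{-2}).
\end{align*}
For large $m$ we have $h(kp)\le kp\ln(\e/(kp))\le\frac12p\ln(1/p)\le\frac12h(p)$. Concavity gives $w\,h(p)\ge2\lambda_2\ln2$. Also $\Delta H\le\lambda_2/4$, and $u\,h(m^{-2})\le\lambda_2h(m^{-2})/\mu_*=o(\lambda_2)$. Hence $S-\tilde S\ge(\ln2-\frac14-o(1))\lambda_2>0$, as claimed.

We now bound the integral of \eqref{eq:uv} over the rectangle from below. The first eigenvalue there is at least $\lambda_1+(1-k)\lambda_2$. The second is at most $m^{-2}$, and the others are at most $(1+k)\lambda_2$. Since $\lambda_1\ge1/m$, this gives $A_1\ge(2m)^{-m-n}$.

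The factor $A_2$ is a polynomial in $\tilde v$ of degree $m+n-4$, with leading coefficient at least $1$. By the Korkin-Zolotarev theorem \cite{Achieser}, a monic polynomial $P$ of degree $j$ satisfies $\int_0^l|P|\ge(l/4)^{j+1}$. Therefore $\int A_2\dd\tilde v\ge(4m^2)^{-m-n}$. We also have $(1-\tilde v)^{d''-1}\ge\e^{-n}$.

Finally, the range of $\tilde u$ has length at least $u/m$. On it,
\[
\tilde u/u\ge1-v+kv/2\ge\max\big(k/2,\ (1-v)(1+k\mu_*/2)\big).
\]
Since $d'-d''=m+n-3$, the integral over the rectangle is at least
\[
\e^{-Cn\ln m}\,(1+k\mu_*/2)^{d''-1}\,u^{d'}(1-v)^{d''-1}
\ge\e^{cn\ln^2m}\,u^{d'}(1-v)^{d''-1}.
\]
Comparing with \eqref{eq:sup} gives $\PP(\mathcal B\mid\pi)\le\e^{-cn\ln^2m}\,\PP(S\le s\mid\pi)$. We average over $\pi$ and multiply by $m(m-1)$, the number of possible positions of $\lambda_1$ and $\lambda_2$.
\end{proof}

\begin{proof}[Proof of proposition~\ref{p:main}]
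Let $P=\PP(S\le s)$. By lemma~\ref{l:single}, $P\sim P_0+P_1$, where
\begin{align*}
P_0&=\PP(S\le s,\ \mu_1\le\mu_*,\ \lambda\le m^{-1/3}),\\
P_1&=\PP(S\le s,\ \mu_1\le\mu_*,\ \lambda>m^{-1/3}).
\end{align*}
We show that these equal the two terms of \eqref{eq:main} up to $o(P)$.

\emph{The term $P_1$.} Here the indicator in \eqref{eq:split} equals $1$, and $\sum_j\mu_j^2/\lambda^2\le\mu_*m^{2/3}\to0$. Since $\sum_j\mu_j=1$, the product in \eqref{eq:split} is $(1+o(1))\e^{-2(1-\lambda)/\lambda}$. Thus
\[
P_1\sim\mathcal J:=\int_{m^{-1/3}}^1\omega(\lambda)F(s_\lambda)\dd\lambda,
\qquad s_\lambda=\frac{s-h(\lambda)}{1-\lambda},
\]
where $F(s')=\PP'(S'\le s',\ \mu_1\le\mu_*)$.

Let $x_1=(m-1)/\sqrt{\ln(m-1)}$ and $b=(m-1)\mu_*$. Then $x_1\ln b=o(m)$. Lemma~\ref{l:cramer} shows that $F\sim\Pi_{m-1,n-1}$ uniformly on $s'\ge\kappa_1'-\sigma'x_1$. Below that level $\Pi_{m-1,n-1}$ vanishes. It remains to show that the sets
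\[
E_k=\big\{\lambda>m^{-1/3}:\ F(s_\lambda)>0,\ \ kx_1<(\kappa_1'-s_\lambda)/\sigma'\le(k+1)x_1\big\},
\qquad k\ge1,
\]
contribute $o(\mathcal J)$. On $E_k$, the bound \eqref{eq:chernoff} with $z=x_1$ gives $F(s_\lambda)\le\e^{-kx_1^2/3}$.

Use the variable $v=-\ln(1-\lambda)$. In this variable, $\omega(\lambda)\dd\lambda$ is $\e^{-d'v}\dd v$ times an increasing function. If $F(s_\lambda)>0$, then $s_\lambda\ge\ln(1/\mu_*)$, and so
\[
\frac{\mathrm ds_\lambda}{\mathrm dv}=s_\lambda+\ln\frac\lambda{1-\lambda}\ge\frac12\ln m .
\]
Both inequalities persist as $v$ increases. Increasing $v$ by $2(k+1)\sigma'x_1/\ln m$ therefore maps $E_k$ into the set $\{s_\lambda\ge\kappa_1'\}$, on which $F\ge1/3$. This shift reduces the measure by at most the factor
\[
\exp\big(2(k+1)\,d'\sigma'x_1/\ln m\big)=\e^{o(kx_1^2)}.
\]
So $E_k$ contributes at most $3\e^{-kx_1^2/4}\mathcal J$, and the sum over $k$ is $o(\mathcal J)$. Hence $P_1$ is asymptotic to the integral in \eqref{eq:main}.

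\emph{The term $P_0$ for $x\le5x_*/4$.} If $n>m^{11/10}$, then $\sigma x_*=o(m^{-1/10})$, and \eqref{eq:hyp} excludes this case. So $n\le m^{11/10}$. With $b=m^{2/3}$,
\[
x\ln b\le\tfrac54\cdot\tfrac{10}9\cdot\tfrac23\,d\sigma=\tfrac{25}{27}\,d\sigma .
\]
Lemma~\ref{l:cramer} gives $\PP(S\le s,\ \lambda\le m^{-1/3})\sim Q(x)=\Pi_{m,n}(s)$. By lemma~\ref{l:single}, this probability differs from $P_0$ by $o(P)$.

\emph{The term $P_0$ for $x>5x_*/4$.} We must show that $P_0=o(P)$, and may assume that $P_0>0$. Then $s\ge(1-m^{-1/3})\ln(1/\mu_*)$, so $\sigma x=O(\ln\ln m)$. Put
\[
N=\max(2+m^2/n,\ m^{9/10}),\qquad\bar x=d\sigma/\ln N,\qquad y=x/\bar x>5/4 .
\]
If $N=2+m^2/n$, then $m\sigma x\ge m\sigma x_*\ge N/\ln^2N$. Otherwise $n>m^{11/10}$, and \eqref{eq:hyp} gives $m\sigma x\ge N$. In both cases lemma~\ref{l:lower} applies to $P$. For $P_0$ we use \eqref{eq:chernoff} with $b=m^{2/3}$ and $z=5\bar x/4$, for which again $z\ln b\le\frac{25}{27}d\sigma$. Together these give
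\[
\ln\frac{P_0}P\le-\Big(\frac{5y}4-\frac{25}{32}-y+\frac12-o(y)\Big)\bar x^2
\le-\Big(\frac1{40}-o(1)\Big)y\,\bar x^2\to-\infty .
\]
This completes the proof.
\end{proof}

\section{Conclusion}

We have expressed the lower tail of von Neumann entropy under the Hilbert-Schmidt ensemble through its cumulants, with a relative error that vanishes as $m\to\infty$. For $n\le m^{11/10}$, and in particular for proportional dimensions, the formula covers the whole lower tail. When $m^2/n\to\infty$, Cram\'er's approximation holds up to the sharp threshold $x_*$. The analytic input is a Toda equation that reduces the generating function to a one-dimensional integral, even with a cutoff on the largest eigenvalue.

Two ranges are not covered with relative error. One is the upper tail beyond $cm$ standard deviations. The other arises only for $n>m^{11/10}$: it lies between the range of proposition~\ref{p:cramer}(i) and the level $\kappa_1-m^{-1/10}$. Our results are asymptotic, and we have not computed the constants needed to use them for small subsystems.

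\appendix

\section{Majorant estimate}\label{app:A}

We prove lemma~\ref{l:CK} by the method of majorants, with a majorant of the type introduced by Lax \cite{Lax}. Write $f\ll g$ if each Taylor coefficient of $f$ at the origin is bounded in modulus by the corresponding coefficient of $g$. Let $\Theta(z)=\sum_{k\ge0}z^k/(k+1)^2$. Since
\[
\sum_{i=0}^k\frac1{(i+1)^2(k-i+1)^2}\le\frac{8}{(k+2)^2}\cdot\frac{\pi^2}{6},
\]
we have $\Theta^2\ll16\,\Theta$. For $\eta\le1/32$ it follows that $-\ln(1-\eta\Theta)\ll2\eta\Theta$. This relation is preserved when the argument is shifted by a constant in $[0,1)$.

Put $z=4(z_1+z_2)$ and $\rho=16\sqrt{|\hbar|}$, so that $\rho\sqrt m\le1/2$. We may assume that $\hbar\ne0$. Cauchy's estimates give $w_1\ll\eta/(1-z_1-z_2)\ll\eta\,\Theta(z)$. We claim that
\begin{equation}\label{eq:maj}
w_j\ll\eta\,\Theta\big(z+\rho\sqrt j\big),\qquad j\le m .
\end{equation}
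Suppose this holds for all $i<j$. Then $\partial_1\partial_2\ln(1+w_i)\ll32\eta\,\Theta''(z+\rho\sqrt i)$. For $k\ge0$,
\[
\sum_{i=1}^{j-1}\Big(1-\frac ij\Big)i^{k/2}
\le2\int_0^j\Big(1-\frac yj\Big)y^{k/2}\dd y
\le\frac{8\,j^{(k+2)/2}}{(k+1)(k+2)} .
\]
Expanding in powers of the shift, we find
\[
\sum_{i=1}^{j-1}\Big(1-\frac ij\Big)\Theta''\big(z+\rho\sqrt i\big)
\ll\frac8{\rho^2}\sum_{k\ge0}\Theta^{(k+2)}(z)\frac{(\rho\sqrt j)^{k+2}}{(k+2)!}
\ll\frac8{\rho^2}\Big(\Theta\big(z+\rho\sqrt j\big)-\Theta(z)\Big).
\]
Since $256|\hbar|=\rho^2$, substitution into \eqref{eq:rec} proves \eqref{eq:maj} for $j$. On $|z_1|+|z_2|<1/8$, the majorant converges and is at most $\eta\,\Theta(1)<2\eta$.

\section{Estimates for the Wishart-Laguerre ensemble}\label{app:B}

\subsection{Extreme eigenvalues}

The density of a randomly chosen $\theta_i$ is \cite{Forrester}
\[
g_1(\theta)=\frac nm\,(n\theta)^{n-m}\e^{-n\theta}\sum_{k=0}^{m-1}\frac{C_k(n\theta)^2}{k!\,(k+n-m)!},
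\]
where $C_k$ are the monic Laguerre polynomials with parameter $n-m$. For $k<m$ their zeros lie in $(0,4n)$, so $0\le C_k(n\theta)\le(n\theta)^k$ for $\theta\ge4$. Using $y^j/j!\le\eta^{-j}\e^{\eta y}$, we get for any $\eta\in(0,1)$
\begin{equation}\label{eq:g1}
g_1(\theta)\le n\,\eta^{-2n}\,\e^{-(1-2\eta)n\theta},\qquad\theta\ge4 .
\end{equation}
By independence, $\PP(m\lambda_1>b)\,\PP(r\ge d)\le\PP(\max_i\theta_i>b)$, and $\PP(r\ge d)\ge1/3$ for large $d$. With $\eta=1/8$ we obtain $\PP(m\lambda_1>b)\le4m\,64^n\e^{-3bn/4}$, which implies \eqref{eq:top}.

Deleting columns of $\mathbf G$ can only decrease the smallest eigenvalue of $\mathbf{GG}^\dagger$. For a square matrix this eigenvalue is exponential with mean $1/m$, as a shift of all variables in the joint density shows. Therefore
\begin{equation}\label{eq:small}
\int_0^\infty\theta^{-1/2}g_1(\theta)\dd\theta\le\sqrt{\pi mn}.
\end{equation}

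\subsection{Proof of (\ref{eq:outer})}

Let $a=1+\ii A$ with $A\ge\beta$. The case $A\le-\beta$ is treated with the conjugate contour. Let $B\ge4$ be a constant, chosen below in terms of $\eps$, and take $L\ge2B$. In \eqref{eq:tau}, move each variable to the path
\[
\gamma(\theta)=\theta-\ii\beta\,\ell(\theta),\qquad\ell(\theta)=\min(\theta,B,b-\theta),\qquad0\le\theta\le b .
\]
Put $\varkappa=1+\beta^2$. The map $\gamma$ fixes $0$ and has Lipschitz constant $\sqrt\varkappa$. The polynomial factors and the differentials have total degree $d$, so their modulus grows by at most $\varkappa^{d/2}$.

We have $\Re(a\gamma)=\theta+A\beta\ell(\theta)$. The quantity $\Re\big(t(\gamma\ln\gamma-\gamma)\big)$ is at most $Ct_0$ for $\theta\le B$. For $\theta>B$, condition \eqref{eq:adm} bounds it by
\[
(1-\eps)\theta+t_0B(\ln\theta+2)\le(1-\eps/2)\theta,
\]
provided that $t_0$ is small. With $\mathcal L=\sum_i\ell(\theta_i)\ge\prod_i\ell(\theta_i)^{1/m}$, the integral over $A$ satisfies
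\[
\int_\beta^\infty\e^{-nA\beta\mathcal L}\dd A\le\frac1{n\beta}\prod_i\ell(\theta_i)^{-1/m}\e^{-n\beta^2\ell(\theta_i)}.
\]
We compare with the weight $\e^{-n\varkappa\theta}$, whose normalization is $Z\varkappa^{-d}$. This gives
\begin{equation}\label{eq:B}
\int_\beta^\infty\frac{|\tau|}Z\dd A\le\frac{\varkappa^{-d/2}\e^{Ct_0d}}{n\beta}\,\E\prod_{i=1}^m\chi(\theta_i/\varkappa),
\end{equation}
where
\[
\chi(\theta)=\ell(\theta)^{-1/m}\exp\big(n(\varkappa-\eps/2)\,\theta\,\one_{\{\theta>B\}}\big)\one_{\{\theta<b\}}.
\]

The expectation in \eqref{eq:B} is the determinant of the Gram matrix of the first $m$ orthonormal Laguerre functions with the additional weight $\chi(\theta/\varkappa)$. By the inequality of arithmetic and geometric means for its eigenvalues, it is at most
\[
\Big(\int_0^b\chi(\theta)\,\varkappa\,g_1(\varkappa\theta)\dd\theta\Big)^m .
\]
We use $\ell^{-1/m}\le1+\ell^{-1/2}$. By \eqref{eq:small}, the part $\theta\le B$ of this integral is at most $Cn$. By \eqref{eq:g1} with $\eta=\eps/16$, the part $\theta>B$ is at most
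\[
2n\,(16/\eps)^{2n}\int_B^b\big(1+\ell(\theta)^{-1/2}\big)\e^{-n\eps\theta/4}\dd\theta\le Cn,
\]
if $B$ is large enough. The right side of \eqref{eq:B} is therefore at most $(1+\beta^2)^{-d/2}\e^{Ct_0d}(Cn)^m$. For $t_0$ small and $n$ large, this is less than $\frac12\e^{-\beta^2d/4}$, which proves \eqref{eq:outer}.

\begin{thebibliography}{99}
\bibitem{Page} Page D N 1993 Average entropy of a subsystem \emph{Phys. Rev. Lett.} \textbf{71} 1291
\bibitem{FK} Foong S K and Kanno S 1994 Proof of Page's conjecture on the average entropy of a subsystem \emph{Phys. Rev. Lett.} \textbf{72} 1148
\bibitem{SR} S\'anchez-Ruiz J 1995 Simple proof of Page's conjecture on the average entropy of a subsystem \emph{Phys. Rev. E} \textbf{52} 5653
\bibitem{VPO} Vivo P, Pato M P and Oshanin G 2016 Random pure states: quantifying bipartite entanglement beyond the linear statistics \emph{Phys. Rev. E} \textbf{93} 052106
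\bibitem{Wei17} Wei L 2017 Proof of Vivo-Pato-Oshanin's conjecture on the fluctuation of von Neumann entropy \emph{Phys. Rev. E} \textbf{96} 022106
\bibitem{BD} Bianchi E and Don\`a P 2019 Typical entanglement entropy in the presence of a center: Page curve and its variance \emph{Phys. Rev. D} \textbf{100} 105010
\bibitem{Wei20} Wei L 2020 Skewness of von Neumann entanglement entropy \emph{J. Phys. A} \textbf{53} 075302
\bibitem{HWC} Huang Y, Wei L and Collaku B 2021 Kurtosis of von Neumann entanglement entropy, arXiv:2107.10978
\bibitem{HW} Huang Y and Wei L 2025 Cumulant structures of entanglement entropy, arXiv:2502.05371
\bibitem{Gers} von Gersdorff G 2026 Revisiting the Page curve and its moments. A combinatorial approach, arXiv:2606.30941
\bibitem{HLW} Hayden P, Leung D W and Winter A 2006 Aspects of generic entanglement \emph{Commun. Math. Phys.} \textbf{265} 95
\bibitem{Wak} Wakakuwa E 2023 Exact exponent for atypicality of random quantum states, arXiv:2311.02534
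\bibitem{NMV} Nadal C, Majumdar S N and Vergassola M 2011 Statistical distribution of quantum entanglement for a random bipartite state \emph{J. Stat. Phys.} \textbf{142} 403
\bibitem{FFPPY} Facchi P, Florio G, Parisi G, Pascazio S and Yuasa K 2013 Entropy-driven phase transitions of entanglement, arXiv:1302.3383
\bibitem{Nagaev} Nagaev S V 1979 Large deviations of sums of independent random variables \emph{Ann. Probab.} \textbf{7} 745
\bibitem{HWWF} Huang Y, Wei L, Wei L and Forrester P J 2026 Difference equations of average entropies, arXiv:2608.27829
\bibitem{Forrester} Forrester P J 2010 \emph{Log-Gases and Random Matrices} (Princeton: Princeton University Press)
\bibitem{Hirota} Hirota R 2004 \emph{The Direct Method in Soliton Theory} (Cambridge: Cambridge University Press)
\bibitem{Petrov} Petrov V V 1975 \emph{Sums of Independent Random Variables} (Berlin: Springer)
\bibitem{Achieser} Achieser N I 1956 \emph{Theory of Approximation} (New York: Ungar)
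\bibitem{Lax} Lax P D 1953 Nonlinear hyperbolic equations \emph{Commun. Pure Appl. Math.} \textbf{6} 231
\end{thebibliography}

\end{document}
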